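# Reference Refresh Can Undo Future KL Credit: A Sharp Schedule Threshold for Off-Policy RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

In off-policy reinforcement learning with verifiable rewards (RLVR), token-wise importance weighting with full future KL credit drives a tabular policy to the proximal target of a fixed reference. Bai, Yao, and Zhang (2026) proved this and deduced that reward becomes optimal if the reference is refreshed only after each target has been fitted accurately. Their algorithm instead refreshes at a fixed interval. We determine exactly which nondecreasing refresh schedules keep the guarantee in the same population model. For KL coefficient $\beta$ and round lengths $L_k$, reward converges to its optimum on every instance if and only if $\liminf_k k^{-1}\log L_k\ge1/\beta$. Below this threshold the update can lose all reward. For each $\beta$ we construct one binary-reward instance that defeats every sufficiently large constant interval $L$: the reward rises to $1-O(L^{-1/2})$, falls below $1/L$ within $O(\log L)$ refreshes, and tends to zero. The training responses follow the initial policy's law throughout, and the same behavior policies yield reward one when the KL term is removed. With rewards in $[0,1]$, the threshold is unchanged when the behavior policy is simply the initial policy.

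## 1 Introduction

RLVR systems often train on responses generated by a policy other than the learner. A token-wise importance weight corrects the distribution of the current token, but the rest of the response still comes from the behavior policy. Bai et al. (2026) showed that a proximal KL penalty repairs this bias, provided each token is charged for all later log-ratio costs. With the reference fixed, their tabular population flow converges to the proximal target under any time-varying behavior mixture that keeps visiting every history (their Theorem E.2).

One proximal step multiplies the odds of success by only $e^{1/\beta}$, so high reward requires repeated refreshes. Their Corollary E.3 proves that reward tends to one if every round continues until the success log-odds are close to those of the unknown target. It does not say how long this takes, and their implementation uses rounds of constant length. We ask how far the stopping rule can be relaxed to a schedule fixed in advance.

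Our main result is that a nondecreasing schedule retains the guarantee **if and only if** its round lengths are at least $e^{k/\beta-o(k)}$. No constant or polynomial schedule suffices, and doubling suffices exactly when $\beta\ge1/\log2$. At the value $\beta=0.30$ recommended by Bai et al., a geometric schedule must make each round about 28 times as long as the previous one.

The reason is that the KL costs act as a critic, and each refresh resets them to zero. A late mistake by the behavior policy stops counting against earlier tokens only after the learner has lowered that mistake's log probability by a further $1/\beta$. The softmax gradient is proportional to the mistake's probability, which is about $e^{-k/\beta}$ after $k$ accurate rounds. Rebuilding the credit therefore takes time about $e^{k/\beta}$. Once rounds are shorter than this, the bias returns. The costs that do get rebuilt can then make an attempted solution score below a response that is certain to fail.

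**Contributions.** We give a necessary and sufficient condition on nondecreasing refresh schedules (Theorem 1). Sufficiency holds for every vocabulary size, includes the critical rate, and needs no knowledge of the instance (Theorem 2). Necessity comes from an example in which reward collapses to zero although the fixed-reference theorem applies in every round (Theorem 3 and Corollary 4). For a fixed behavior policy and two tokens per history, we show that slowly growing schedules erase the credit entirely, leaving the policy greedy for the behavior policy's action values (Proposition 5).

## 2 Related Work

**Proximal updates.** Analyses of KL-proximal policy iteration usually bound the final reward in terms of the error made in each round (Geist et al., 2019; Lan, 2021). The refresh guarantee of Zhang and Zhang (2026) for off-policy RLVR has this form, as does Corollary E.3 of Bai et al. (2026), which is the closest result to ours. Bai et al. also give an explicit inner budget for linear logistic models. That theorem keeps the behavior policy within a factor of two of the learner at every token, which excludes the stale data studied here. Cao et al. (2026) characterize off-policy updates that leave the optimum stationary. Huang et al. (2026) study coverage collapse and reference resets for softmax linear policies. Our collapse involves no shared parameters.

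**Policy-gradient methods.** Mei et al. (2020) established the $1/t$ rate of softmax policy gradient, including a lower bound, and considered entropy regularization decaying like $1/\log t$ in bandits. Li et al. (2021) used softmax saturation to force exponentially slow convergence. We use the same saturation effect, but here it changes the limit. Laroche and Tachet des Combes (2021) showed that, with exact action values, persistent coverage suffices for off-policy updates to become optimal. The failure below thus comes from how future KL credit estimates those values. The limit in Proposition 5 is the one-step improvement of the behavior policy (Brandfonbrener et al., 2021).

Our proofs use the path-consistency identity of Nachum et al. (2017) and the backward induction of Bai et al. Lemma A.1 adapts the use of sums of sorted coordinates in consensus dynamics (Hendrickx and Tsitsiklis, 2013). The threshold resembles logarithmic cooling in simulated annealing (Hajek, 1988), since the accumulated inverse temperature $k/\beta$ may grow no faster than the logarithm of time.

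## 3 Setup and Scheduled Refresh

An *instance* consists of a finite prompt distribution, finite generation trees, a terminal reward $R(\tau)\in[0,1]$, and a full-support initial policy $\pi_0$. Responses $\tau$ have at most $T$ tokens, and each history $h$ allows at most $m$ tokens. Histories and responses include their prompt. Let $J(\pi)$ be the expected reward and $J^*$ its maximum. Write $\gamma=1/\beta$.

The learner $p$ has independent softmax logits $z(h,a)$ and starts at $\pi_0$. A *schedule* is a sequence of positive round lengths $L_0,L_1,\ldots$, with start times and growth rate
$$
t_k=\sum_{j<k}L_j,\qquad \alpha=\liminf_{k\to\infty}\frac{\log L_k}{k}.
$$
The reference $\pi_k$ is the learner at time $t_k$. Its proximal target is $\pi_k^*(\tau)\propto\pi_k(\tau)e^{\gamma R(\tau)}$. During round $k$, the token cost and the return from a history $h'$ along a response $\tau$ are
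$$
\ell(h,a)=\log\frac{p(a\mid h)}{\pi_k(a\mid h)},\qquad
G(h',\tau)=\gamma R(\tau)-\sum_{(h,a)\text{ on }\tau\text{ from }h'\text{ onward}}\ell(h,a).
\tag{1}
$$

The *behavior* is a finite mixture of full-support versions $q_v$ with weights $\omega_v$. One version generates each response, and its token probabilities are logged. Let $q_v(h)$ be the probability of reaching $h$ under version $v$, including the prompt probability. Define
$$
d(h)=\sum_v\omega_vq_v(h),\qquad
Y(h,a)=\frac1{d(h)}\sum_v\omega_vq_v(h)\,\mathbb E_{\tau\sim q_v(\cdot\mid ha)}G(ha,\tau).
\tag{2}
$$
The population flow of token-wise importance weighting with full future KL credit is
$$
\dot z(h,a)=d(h)\sum_bp(a\mid h)p(b\mid h)\Big\{[Y(h,a)-\ell(h,a)]-[Y(h,b)-\ell(h,b)]\Big\}.
\tag{3}
$$
This is the tabular field in Appendix E of Bai et al., divided by $\beta$. The division changes the unit of time and does not affect $\alpha$.

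As in their Theorem E.2, the behavior may vary measurably with time, and solutions are absolutely continuous. We call the behavior *covering* if $d(h)\ge d_{\min}>0$ at all times and all nonterminal histories.

On policy, (3) is gradient ascent on the proximal objective, so $J(\pi_{k+1})\ge J(\pi_k)$ for every schedule. Any loss of reward is therefore an off-policy effect.

## 4 Construction

**The instance.** The instance $\mathcal M(n,\varepsilon)$ has one prompt. The first token is *quit* or *try*. Quitting ends the response with reward zero. Trying is followed by $n$ binary *filler* tokens and then an *answer* token, which is *right* (reward one) or *wrong* (reward zero). The fillers do not affect the reward. The initial policy is uniform, except that it answers right with probability $\varepsilon\le1/2$.

**The behavior.** All histories at the same position will have the same logits. At the start of round $k$, let $f_i$ be a token with $\pi_k$-probability at most $1/2$ at filler position $i$. Put $\nu=1/(4+4\gamma)$.

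A *plan* assigns one token to every nonterminal history. Draw a random plan as follows.

1. Draw every token independently from $\pi_0$, and let $\tau$ be the response this plan generates.
2. At the root and at each filler history $h$ on $\tau$, let $a$ be the token that $\tau$ does not take. Independently overwrite the plan from $ha$ onward, with probability $1/2$ at the root and $2\nu$ at a filler history.
3. An overwritten subtree uses $f_j$ at each filler position $j$. It answers right if $h$ is at filler position $i$ and $a=f_i$, and answers wrong otherwise.

Plans are deterministic policies. Lemma C.1 gives a mixture of full-support versions with exactly the same response law and the same quantities (2). That mixture is the behavior for round $k$.

Overwriting never changes $\tau$, so the training responses always have law $\pi_0$. The behavior is covering with $d_{\min}=2^{-(n+1)}$, and it changes only at refreshes.

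The overwritten subtrees still affect the update, because (2) weights each version by its probability of reaching $h$, however rarely it then takes $a$. They push each filler toward $f_i$, which gives that token a positive cost. They also make the first token pay these costs disproportionately often.

## 5 Theoretical Guarantees

We first state the threshold and then describe what happens on each side of it.

**Theorem 1 (Sharp threshold for reference refresh).** *Fix $\beta>0$ and a nondecreasing schedule. The following are equivalent.*

*(a) $\alpha\ge1/\beta$.*

*(b) $J(\pi_k)\to J^*$ for every instance with binary rewards and every covering behavior.*

*(c) $J(\pi_k)\to J^*$ for every instance with rewards in $[0,1]$ when the behavior is the single policy $\pi_0$.*

In particular, the schedule $L_k=L_0\rho^k$ with $\rho\ge1$ has the guarantee exactly when $\rho\ge e^{1/\beta}$, whatever the value of $L_0$. Appendix D assembles the proof.

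**Theorem 2 (Convergence at and above the threshold).** *Suppose $\alpha\ge1/\beta$; the schedule need not be monotone. For every instance, every covering behavior, and every response $\tau$,*
$$
\log\pi_k(\tau)=-\frac k\beta\big(R^*(\tau)-R(\tau)\big)+o(k),
$$
*where $R^*(\tau)$ is the largest reward available for the prompt of $\tau$.*

The schedule $L_k=e^{k/\beta}$ thus works without knowledge of $\pi_0$, $T$, or $d_{\min}$. For binary rewards it gives $J^*-J(\pi_k)\le t_k^{-1+o(1)}$. No schedule improves this exponent: by Lemma B.1(i), even a single two-token decision has error $\Omega(1/t)$.

The difficulty is that such a schedule may start far too short, and at the critical rate it has no exponential slack with which to catch up. Appendix A shows that whenever a token is too improbable to be fitted, the spread of the logits grows strictly more slowly than $1/\beta$ per round. Inaccurate rounds therefore have density zero.

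**Theorem 3 (Collapse below the threshold).** *Fix $\beta>0$ and $1<\rho<e^{1/\beta}$, and use the behavior of Section 4. There are $n$ and $L_*$, depending only on $\beta$ and $\rho$, such that the following hold for every nondecreasing schedule.*

*(i) If $\sup_kL_k>L_*$ and $\alpha\le\log\rho$, then $\liminf_kJ(\pi_k)=0$ on $\mathcal M(n,1/2)$.*

*(ii) If $\sup_kL_k>L_*$ and $\limsup_kL_{k+1}/L_k<\rho$, then $J(\pi_k)\to0$ on $\mathcal M(n,1/2)$.*

*(iii) If the schedule is bounded, then $J(\pi_k)\to0$ on $\mathcal M(1,\varepsilon)$ for all sufficiently small $\varepsilon$. Responses in this instance have at most three tokens.*

*In every case, deleting the costs $\ell$ from (1) and (3) gives $J\to1$, for any choice of the tokens $f_i$.*

Future KL credit can therefore turn a problem that uncorrected policy gradient solves into one on which all reward is lost. Lengthening a constant interval delays this only logarithmically.

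**Corollary 4 (Constant refresh intervals).** *For each $\beta>0$ there are $n$ and $C$ such that, on $\mathcal M(n,1/2)$ with the behavior of Section 4, every sufficiently large constant interval $L$ gives*
$$
J(\pi_k)\ge1-CL^{-1/2}\ \text{ at }k=\big\lfloor\tfrac\beta2\log L\big\rfloor,
\qquad
J(\pi_k)\le\frac1L\ \text{ for all }k\ge C\log L,
$$
*and $J(\pi_k)\to0$.*

The behavior in Theorem 3 is designed to cause harm. The loss of credit itself needs no such design.

**Proposition 5 (Frequent refresh erases future KL credit).** *Let $m=2$, let the behavior be one fixed full-support policy $q$, and write $Q^q(h,a)=\mathbb E_q[R\mid ha]$. Suppose the schedule is nondecreasing and $L_{k+1}/L_k\to1$. Then every cost $\ell(h,a)$ tends to zero as $t\to\infty$, and $\pi_k(a\mid h)\to0$ whenever $Q^q(h,a)<\max_bQ^q(h,b)$.*

For example, take $\mathcal M(0,\varepsilon)$ with $\varepsilon<1/2$, give quitting the partial reward $2\varepsilon$, and sample from $\pi_0$. For every $\beta$ and every constant interval, $J(\pi_k)\to2\varepsilon$, while $J^*=1$.

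With binary rewards, greedy tokens always keep a correct completion available when one exists. In the setting of Proposition 5, the bias then affects only which correct responses survive. This is why Theorem 3 uses a changing behavior.

**Remark 6 (Scope).** These results concern the exact, unclipped, Euclidean logit flow. They are consistent with the theorems of Bai et al. and show how far the stopping rule in their Corollary E.3 can be relaxed. The versions in Section 4 satisfy their sampling assumptions but are not earlier checkpoints of the learner. The behavior in Theorem 1(c) is such a checkpoint. We make no claim about Adam or about behavior policies of bounded staleness.

## 6 Conclusion

Future KL credit corrects token-wise importance weighting only after the learner has adjusted the probabilities of tokens it has nearly abandoned. Every refresh requires that adjustment to be made again, at a cost that grows by a factor of $e^{1/\beta}$ per accurate round. Schedules that keep up with this rate are optimal in the limit on every instance. Nondecreasing schedules with a smaller growth rate can lose all reward. Whether a comparable threshold holds for sampled updates with adaptive step sizes remains open.

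## Appendix A. Convergence at and above the Threshold

At a fixed history, write $p_a$, $z_a$, and $Y_a$ for the quantities in (3), and let $x_a=z_a(t)-z_a(t_k)$. The vectors $x$ and $\ell$ differ by a constant, so
$$
\dot x_a=-\sum_bd\,p_ap_b\big[(x_a-x_b)-(Y_a-Y_b)\big],\qquad\sum_ax_a=0.
\tag{A.1}
$$
Histories with one token have zero cost and can be ignored. Let $\operatorname{osc}r=\max_ar_a-\min_ar_a$. The log ratio of two probability vectors is bounded in absolute value by its oscillation.

### A.1 Accuracy of one round

We need estimates that stay uniform as the reference approaches the boundary of the simplex. For $r\in\mathbb R^m$ with $m\ge2$ and arithmetic mean $\bar r$, define
$$
N(r)=\max_{0<|I|<m}\frac{\sum_{a\in I}(r_a-\bar r)}{\phi(|I|)},\qquad\phi(j)=\frac{j(m-j)}2.
$$
The ratio equals $2/m$ times the difference between the means of $r$ on $I$ and on its complement. Hence $N(r)\le\operatorname{osc}r$. Taking singletons and their complements gives $\operatorname{osc}r\le(m-1)N(r)$.

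**Lemma A.1 (Stability under changing rates).** *Suppose that on $[t_0,t_1]$*
$$
\dot r_a=-\sum_bc_{ab}(t)\big[(r_a-r_b)-(\zeta_a-\zeta_b)\big]+\xi_a,\qquad c_{ab}=c_{ba}\ge0.
$$
*Assume $\operatorname{osc}\zeta\le W$, $|\xi_a|\le\Xi$, and $\sum_{a\in I,b\notin I}c_{ab}\ge\kappa$ for every nonempty proper $I$. With $\kappa'=8\kappa/m^2$,*
$$
N(r(t_1))\le W+e^{-\kappa'(t_1-t_0)}N(r(t_0))+2\Xi/\kappa'.
$$
*If $\xi=0$, the last term is omitted and $\kappa=0$ is allowed.*

*Proof.* The function $N=N(r(t))$ is a maximum of finitely many absolutely continuous functions. At almost every time, its derivative equals that of any maximizing one.

Let $I$ be a maximizer, with $|I|=j$. Every set $I'$, including the empty and full sets, satisfies $\sum_{a\in I'}(r_a-\bar r)\le N\phi(|I'|)$, with equality at $I$. Removing $a\in I$, or adding $b\notin I$, gives
$$
r_a-\bar r\ge N[\phi(j)-\phi(j-1)],\qquad r_b-\bar r\le N[\phi(j+1)-\phi(j)].
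$$
Subtracting yields $r_a-r_b\ge N$.

In the derivative of the sum over $I$, pairs inside $I$ cancel. Since $\phi(j)\le m^2/8$, whenever $N\ge W$ we get
$$
\dot N\le-\frac{N-W}{\phi(j)}\sum_{a\in I,b\notin I}c_{ab}+N(\xi)\le-\kappa'(N-W)+2\Xi.
$$
Apply Gronwall's inequality to $(N-W)_+$. ∎

Let $\mu_k(h)=\min_a\pi_k(a\mid h)$. Let $\mu_k^\downarrow(h)$ be the minimum of $\mu_k$ over the nonterminal strict descendants of $h$, or $1$ if there are none. Define the soft values
$$
Y_k^*(h,a)=\log\mathbb E_{\pi_k}[e^{\gamma R}\mid ha]\in[0,\gamma],
$$
so that $\pi_k^*(a\mid h)\propto\pi_k(a\mid h)e^{Y_k^*(h,a)}$.

**Lemma A.2 (Uniform one-round bounds).** *There are $M,C,c>0$, depending only on $m,T,\beta,d_{\min}$, such that throughout every round $k$ the quantities $|x_a|$, $|\ell(h,a)|$, and $|Y(h,a)|$ are at most $M$, and*
$$
|Y(h,a)-Y_k^*(h,a)|\le Ce^{-c\,\mu_k^\downarrow(h)(t-t_k)},
\tag{A.2}
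$$
$$
\left|\log\frac{p(a\mid h)}{\pi_k^*(a\mid h)}\right|\le Ce^{-c\min\{\mu_k(h),\,\mu_k^\downarrow(h)\}(t-t_k)}.
\tag{A.3}
$$

*Proof.* Both steps use backward induction over at most $T$ levels.

*Step 1: boundedness.* Suppose $|\ell|\le M'$ at all strict descendants of $h$. Then $|Y(h,a)|\le\gamma+TM'$. Apply Lemma A.1 to (A.1) with $r=x$, $\zeta=Y$, and $\kappa=0$. Since $x(t_k)=0$, it gives $\operatorname{osc}x\le2(m-1)(\gamma+TM')$. This bounds $|x_a|$ and $|\ell(h,a)|$.

*Step 2: decay.* The terms $\log(\pi_k^*/\pi_k)$ telescope along any continuation of $ha$, with sum $\gamma R(\tau)-Y_k^*(h,a)$. Hence
$$
G(ha,\tau)-Y_k^*(h,a)=-\sum_{(h',a')\text{ on }\tau\text{ from }ha\text{ onward}}\log\frac{p(a'\mid h')}{\pi_k^*(a'\mid h')}.
$$
Because $Y(h,a)$ is an average of these returns, (A.3) at the descendants implies (A.2) at $h$.

Now take $r=x-Y_k^*$, which equals $\log(p/\pi_k^*)$ up to a constant, and $\zeta=Y-Y_k^*$. Every cut has weight
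$$
d\,p(I)p(I^c)\ge d_{\min}e^{-M}\mu_k(h)/2.
$$
Lemma A.1 on the second half of $[t_k,t]$ gives (A.3) at $h$. ∎

### A.2 Growth of the logit spread

Fix $h$, and let $\Delta_k=\operatorname{osc}z(t_k)$ be the spread of its logits at the $k$th refresh. An exact proximal step increases the spread by at most $\gamma$. The next lemma shows that an unfinished step increases it by strictly less.

**Lemma A.3 (Unfinished rounds slow the spread).** *Let $\mathcal K$ be an infinite set of rounds along which $L_k\mu_k^\downarrow(h)\to\infty$. Then*
$$
\limsup_{k\in\mathcal K}(\Delta_{k+1}-\Delta_k)\le\gamma.
$$
*The inequality is strict if $L_k\mu_k(h)$ is bounded on $\mathcal K$.*

*Proof.* Pass to a subsequence that attains the limit superior and along which each $L_k\pi_k(a\mid h)$ converges in $[0,\infty]$. Call a token *fast* if its limit is infinite and *slow* otherwise, and denote the two sets by $\mathcal F$ and $\mathcal S$. Since $L_k\to\infty$, the set $\mathcal F$ is nonempty.

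If $\mathcal S$ is empty, (A.3) gives $\Delta_{k+1}\le\Delta_k+\gamma+o(1)$. This case cannot occur when $L_k\mu_k(h)$ is bounded. It remains to prove the strict inequality when $\mathcal S$ is nonempty.

Rescale the round to $s\in[0,1]$, and use primes for derivatives in $s$. Put
$$
y=Y_k^*-x,\qquad\zeta=Y-Y_k^*,\qquad\lambda_a=L_k\,d\,p_a.
$$
Then
$$
y_a'=-\sum_b\lambda_ap_b\big[(y_a-y_b)+(\zeta_a-\zeta_b)\big].
\tag{A.4}
$$
By Lemma A.2, $y$ and $\zeta$ are bounded, and $\zeta\to0$ uniformly on $[s_0,1]$ for each $s_0>0$. Probabilities stay within a factor $e^M$ of the reference. Thus $p(\mathcal S)\to0$ uniformly, and $\lambda_a\le A$ for all slow tokens, for some constant $A$.

*Step 1: the fast tokens agree.* Let $v$ be the arithmetic mean of $y$ over $\mathcal F$. If $|\mathcal F|\ge2$, apply Lemma A.1 to the fast coordinates, placing the terms with $b\in\mathcal S$ in $\xi$. These terms are bounded because $\lambda_ap_b=\lambda_bp_a\le A$. Every cut of $\mathcal F$ has weight at least $\frac12p(\mathcal F)\min_{a\in\mathcal F}\lambda_a$, which tends to infinity uniformly. It follows that $\max_{a\in\mathcal F}|y_a-v|\to0$ uniformly on each $[s_0,1]$. This is trivial when $|\mathcal F|=1$.

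Substitute into (A.4), and use the fact that $\sum_ay_a$ is constant. We obtain
$$
y_a'=\lambda_a(v-y_a)+\eta_a\quad(a\in\mathcal S),\qquad
v'=-\frac1{|\mathcal F|}\sum_{a\in\mathcal S}y_a',
\tag{A.5}
$$
where $\int_0^1|\eta_a|\,ds\to0$.

*Step 2: compare with the least likely token.* Let $Y_{\min}=\min_aY_k^*(h,a)$, and define
$$
y_*(s)=Y_{\min}+\min_az_a(0)-\min_az_a(s),\qquad\lambda_*=\min_a\lambda_a.
$$
Let $j$ minimize $z_a(s)$. For large $k$ this token is slow. It satisfies $\lambda_j=\lambda_*$ and
$$
y_j=Y_k^*(h,j)+z_j(0)-z_j(s)\ge y_*.
$$
Hence, almost everywhere, $y_*'=y_j'\le\lambda_*(v-y_*)+|\eta_j|$.

Put $g_0=v-y_*$ and $g_a=y_a-y_*$ for $a\in\mathcal S$. With $\eta=2\sum_a|\eta_a|$, (A.5) gives
$$
\begin{aligned}
g_a'&\ge(\lambda_a-\lambda_*)g_0-\lambda_ag_a-\eta,\\
g_0'&\ge\frac1{|\mathcal F|}\sum_{a\in\mathcal S}\lambda_a(g_a-g_0)-\lambda_*g_0-\eta.
\end{aligned}
$$
This linear system has bounded coefficients and nonnegative off-diagonal coefficients. Its transition matrices are therefore bounded and entrywise nonnegative. The diagonal coefficient of $g_0$ is at least $-mA$, so the corresponding diagonal transition entry is at least $e^{-mA}$. All initial values are nonnegative, and variation of constants yields
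$$
g_0(1)\ge e^{-mA}g_0(0)-o(1).
$$

*Step 3: bound the spread.* Let $a$ maximize $z_a(1)$, and put $D=Y_k^*(h,a)-Y_{\min}\in[0,\gamma]$. For large $k$ this token is fast. Thus $y_a(1)=v(1)+o(1)$ and $g_0(0)\ge D/m$. The definitions of $y_a$ and $y_*$ give
$$
\begin{aligned}
\Delta_{k+1}&=z_a(0)-\min_bz_b(0)+D-[y_a(1)-y_*(1)]\\
&\le\Delta_k+\gamma\left(1-\frac{e^{-mA}}m\right)+o(1).
\end{aligned}
$$
The constant $A$ is fixed along the subsequence, which proves the strict inequality. ∎

### A.3 Proof of Theorem 2

Say that a sequence tends to infinity *in density* if, for each $A$, the indices at which it is at most $A$ have density zero. By a diagonal argument, this is equivalent to tending to infinity along a set of density one.

*Step 1: almost all rounds are long enough.* We show by backward induction that $L_k\mu_k(h)\to\infty$ in density for every $h$. By the induction hypothesis and $L_k\to\infty$, there is a set $\mathcal K$ of density one along which $L_k\mu_k^\downarrow(h)\to\infty$.

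Fix $A$ and let $\mathcal B=\{k\in\mathcal K:L_k\mu_k(h)\le A\}$. We may assume $\mathcal B$ is infinite. By Lemma A.3, the increment $\Delta_{k+1}-\Delta_k$ is at most $\gamma+o(1)$ on $\mathcal K$, and is eventually at most $\gamma-c$ on $\mathcal B$ for some $c>0$. It is always at most $2M$. Therefore
$$
\Delta_k\le\gamma k-c\,|\mathcal B\cap[0,k)|+o(k).
$$
Some token has probability at least $1/m$, so for $k\in\mathcal B$,
$$
\Delta_k\ge\log\frac1{m\mu_k(h)}\ge\log L_k-\log(mA)\ge\gamma k-o(k).
$$
Thus $|\mathcal B\cap[0,k)|=o(k)$ along $\mathcal B$, and hence along all $k$. This completes the induction.

*Step 2: sum the errors.* Let
$$
\delta_k=\max_{h,a}\left|\log\frac{\pi_{k+1}(a\mid h)}{\pi_k^*(a\mid h)}\right|.
$$
By (A.3) and Step 1, $\delta_k$ is bounded and tends to zero along a set of density one. Hence $\sum_{j<k}\delta_j=o(k)$. For two responses to the same prompt, the formula for $\pi_j^*$ gives
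$$
\left|\log\frac{\pi_k(\tau)}{\pi_k(\tau')}-\log\frac{\pi_0(\tau)}{\pi_0(\tau')}-k\gamma\big(R(\tau)-R(\tau')\big)\right|\le2T\sum_{j<k}\delta_j.
\tag{A.6}
$$
Normalizing over the finitely many responses proves the theorem. ∎

## Appendix B. Histories with Two Tokens

Let $\sigma$ be the logistic function. At a history with tokens $a,b$, let $Z=z_a-z_b$, and call $F=Y_a-Y_b$ the *force* toward $a$. With $Z_k=Z(t_k)$, Equation (3) becomes
$$
\dot Z=2d\,\sigma'(Z)\,[F-(Z-Z_k)].
\tag{B.1}
$$
Writing $\lambda=2d\,\sigma'(Z)$, variation of constants gives
$$
Z(t)-Z_k=\int_{t_k}^t\lambda(u)\,e^{-\int_u^t\lambda}\,F(u)\,du.
\tag{B.2}
$$
The kernel has total mass $1-e^{-\int_{t_k}^t\lambda}$. In particular, $Z-Z_k$ stays between $\min\{0,\inf F\}$ and $\max\{0,\sup F\}$, with the extrema taken over the round.

### B.1 The answer token

Let $X$ solve (B.1) with $F=\gamma$ and constant $d\in(0,1]$. Within round $k$, the displacement $x(t)=X(t)-X_k$ increases from zero to a value $x_k<\gamma$. For $w\in(0,\gamma)$, call the round *$w$-incomplete* if $x_k\le\gamma-w$.

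**Lemma B.1 (Incomplete rounds).** *Suppose $X_0=0$.*

*(i) For every schedule, $e^{X(t)}\le1+2\gamma t$. For a nondecreasing schedule, the $w$-incomplete rounds have upper density at least $1-\alpha/(\gamma-w)$.*

*(ii) For $1<\rho<e^\gamma$, there is $w>0$ depending only on $\gamma$ and $\rho$ with the following property. If $\limsup_kL_{k+1}/L_k<\rho$, then all sufficiently late rounds are $w$-incomplete.*

*Proof.* Since $e^X\sigma'(X)\le1$, we have $\frac d{dt}e^X\le2\gamma$. For a nondecreasing schedule, $t_k\le kL_k$. At most $\log(1+2\gamma kL_k)/(\gamma-w)$ of the first $k$ rounds can therefore have $x_j>\gamma-w$. This proves (i).

For (ii), put $b_k=dL_ke^{-X_k}$. We have $\gamma-x_k=\gamma\exp(-\int2d\,\sigma'(X)\,dt)$, with the integral over the round. Also $e^{-X}/4\le\sigma'(X)\le e^{-X}$ for $X\ge0$. Hence
$$
\gamma e^{-2b_k}\le\gamma-x_k\le\gamma\exp(-e^{-\gamma}b_k/2).
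$$
Choose $A>0$ so that the right side is at most $(\gamma-\log\rho)/2$ when $b_k\ge A$.

For large $k$, $b_{k+1}\le\rho e^{-x_k}b_k$. So $b_k$ contracts by a fixed factor whenever $b_k\ge A$, and it never grows by more than a factor $\rho$. Eventually $b_k\le\rho A$, and we may take $w=\gamma e^{-2\rho A}$. ∎

The margin $w$ does not depend on $d$. This allows us to choose the number of fillers after $w$.

### B.2 The first token

Let $S$ solve (B.1) with $d=1$ under a nondecreasing schedule. Suppose that $|F|\le M$ and $F\le g$ at all times, where $g>0$. Fix $0<\Phi\le M$ and $t_*\ge0$. Call round $k$ *adverse* if
$$
L_k\ge12Mt_*/\Phi\qquad\text{and}\qquad F(t)\le-\Phi\ \text{ for }t\in[t_k+t_*,t_{k+1}).
$$
A negative force moves $S$ very little when $S$ is large. The following potential accounts for this saturation. For $K\ge0$, define
$$
\Lambda(S)=S+\sinh S,\qquad V_k=S_k+\frac{\Lambda(S_k)+\Lambda(K)}{L_k}.
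$$
Since $\Lambda$ is odd and increasing, $S_k\ge-K$ implies $V_k\ge-K$.

**Lemma B.2 (Adverse rounds overcome saturation).** *If $S_{k+1}\ge-K$ or $L_{k+1}=L_k$, then*
$$
V_{k+1}-V_k\le
\begin{cases}-\Phi/4&\text{if round }k\text{ is adverse},\\ 2g&\text{in every round}.\end{cases}
\tag{B.3}
$$
*If the adverse rounds have upper density at least $\theta$ and $\theta\Phi>8g$, then $\liminf_kS_k=-\infty$. If all sufficiently late rounds are adverse, then $S_k\to-\infty$.*

*Proof.* Write $s=S-S_k$ and $s_k=S_{k+1}-S_k$. Since $2\sigma'(S)\Lambda'(S)=1$,
$$
H_k:=\frac{\Lambda(S_{k+1})-\Lambda(S_k)}{L_k}=\frac1{L_k}\int_{t_k}^{t_{k+1}}(F-s)\,dt.
$$
The numbers $s_k$ and $H_k$ have the same sign. Under either hypothesis, $V_{k+1}-V_k\le s_k+H_k$.

We always have $s_k\le g$. If $s_k>0$, the integral up to the last zero of $s$ vanishes, and the integrand is at most $g$ afterward. So $H_k\le g$ as well.

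Now consider an adverse round. If $s\le-\Phi/2$ at some time after $t_k+t_*$, it stays at or below that level, so $s_k\le-\Phi/2$. Otherwise $F-s\le-\Phi/2$ after $t_k+t_*$. As $|s|\le M$, we then have
$$
H_k\le\frac{2Mt_*-(L_k-t_*)\Phi/2}{L_k}\le-\frac\Phi4.
$$
This proves (B.3) and shows that $s_k<0$ in every adverse round.

If $S_k$ were bounded below, we could choose $K$ with $S_k\ge-K$ for all $k$. Under either condition on the adverse rounds, summing (B.3) would then contradict $V_k\ge-K$. If all late rounds are adverse, $S_k$ is also eventually decreasing, so it tends to $-\infty$. ∎

## Appendix C. Collapse below the Threshold

### C.1 Realizing the behavior

**Lemma C.1 (Full-support realization).** *There is a fixed finite set of full-support versions with the following property. For each choice of $f_1,\ldots,f_n$, some mixture of these versions has the same response law and the same $d$ and $Y$ as the random plan of Section 4, at every learner policy.*

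*Proof.* Let $P$ be the law of the random plan. Every plan has positive probability, since it can be drawn in the first step and left unchanged.

For a plan $\chi$, let $q_\chi$ follow $\chi$ at each history with probability $1-\delta$ and take the other token with probability $\delta$.

For any version $q$, the quantities $q(h)$, $q(\tau)$, and $q(h)q(\tau\mid ha)$ are products of token probabilities at distinct histories. Each therefore equals the mean of the same quantity for a plan whose tokens are drawn independently from $q$. Consequently, the mixture of the $q_\chi$ with weights $\omega$ has the same $d$, $Y$, and response law as a random plan with law $K_\delta\omega$. Here $K_\delta$ is the doubly stochastic matrix that flips each token of a plan independently with probability $\delta$.

As $\delta\to0$, $K_\delta$ tends to the identity. Thus $\omega=K_\delta^{-1}P$ is a positive probability vector for small $\delta>0$. One $\delta$ works for all $2^n$ choices of the $f_i$. ∎

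### C.2 The reduced dynamics

Let $\bar G(h')$ be the mean return from $h'$ under $\pi_0$. Let $\tau^{h,a}$ be the continuation of $ha$ prescribed by an overwrite.

Suppose the response reaches a filler history $h$. The subtree at $ha$ is then overwritten with probability $\frac12\cdot2\nu=\nu$. Otherwise the plan's continuation from $ha$ has law $\pi_0$. The corresponding probability at the root is $1/4$. Hence
$$
Y(h,a)=(1-\nu)\bar G(ha)+\nu G(ha,\tau^{h,a})\quad\text{at filler histories},
\tag{C.1}
$$
and the same formula holds for *try* at the root, with $1/4$ in place of $\nu$. Quitting has $Y=0$.

*Answers.* Every answer history has occupancy $2^{-(n+1)}$ and force $\gamma$ toward *right*. They therefore share one log-odds $X$, with displacement $x(t)$ as in Appendix B.1.

*Fillers.* Suppose the logits at all positions after $i$ depend only on position. Then $\bar G(ha)$ is the same for both tokens at position $i$, and the two prescribed continuations differ only in their answers. By (C.1), the force toward $f_i$ is
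$$
\nu\big[\gamma-\ell(\text{right})+\ell(\text{wrong})\big]=\nu(\gamma-x).
$$
All histories at this position have occupancy $2^{-i}$. Induction over positions and rounds shows that their logits remain equal.

Let $u_i(t)$ be the increase, within the round, of the log-odds of $f_i$. By (B.2), $0\le u_i\le\nu\gamma\le1/4$. Since $f_i$ starts each round with nonpositive log-odds, the filler log-odds stay in $[-1/4,1/4]$ forever. On this interval $\sigma'\ge1/5$. In a $w$-incomplete round, (B.2) therefore gives
$$
u_i(t)\ge\nu w\left(1-e^{-2^{-n}(t-t_k)/3}\right).
\tag{C.2}
$$

*The first token.* Let $S$ be the log-odds of *try*, and let $F$ be the force toward it. With $\pi=\pi_k(f_i)\le1/2$, the cost of $f_i$ satisfies
$$
\ell(f_i)=-\log\big(\pi+(1-\pi)e^{-u_i}\big)\ge\frac{u_i}2-\log\cosh\frac{u_i}2\ge\frac{u_i}2-\frac{u_i^2}8.
$$
The other filler token has cost $\ell(f_i)-u_i$. In the continuation law that defines $F$, the token $f_i$ has probability $\frac34\cdot\frac12+\frac14=\frac58$. The expected cost at position $i$ is thus
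$$
\ell(f_i)-\frac38u_i\ge\frac{u_i(1-u_i)}8\ge\frac{u_i}{16}.
$$
Under the same law, the answer is right with probability $3\varepsilon/4$. A right answer contributes $\gamma-\ell(\text{right})\in[0,\gamma]$ to the return, and a wrong one contributes $-\ell(\text{wrong})\in[0,x]$. Combining these bounds,
$$
F\le x+\varepsilon(\gamma-x)-\frac1{16}\sum_{i=1}^nu_i\le\gamma,\qquad|F|\le M:=\gamma+\frac n4.
\tag{C.3}
$$
Since quitting earns no reward, $J(\pi_k)\le\sigma(S_k)$.

Given $w\in(0,\gamma)$ and $\Phi>0$, choose
$$
n=\left\lceil\frac{32(\gamma+\Phi)}{\nu w}\right\rceil,\qquad t_*=3\cdot2^n,\qquad L_*=\frac{12Mt_*}\Phi.
\tag{C.4}
$$
In a $w$-incomplete round, (C.2) gives $u_i\ge\nu w/2$ after time $t_k+t_*$, and (C.3) then gives $F\le-\Phi$. Thus every $w$-incomplete round of length at least $L_*$ is adverse, with $g=\gamma$.

### C.3 Proof of Theorem 3

*Step 1: parts (i) and (ii).* Let $w$ be the smaller of $(\gamma-\log\rho)/2$ and the margin in Lemma B.1(ii). Set
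$$
\theta=1-\frac{\log\rho}{\gamma-w}>0,\qquad\Phi=\frac{9\gamma}\theta,
$$
and choose $n$ and $L_*$ by (C.4). If $\sup_kL_k>L_*$, then all sufficiently late $w$-incomplete rounds are adverse.

By Lemma B.1, these rounds have upper density at least $\theta$ in case (i), and they include all late rounds in case (ii). Lemma B.2 gives $\liminf_kS_k=-\infty$ and $S_k\to-\infty$, respectively.

*Step 2: part (iii).* Let $n=1$ and $L_0\le L_k\le\bar L$. The log-odds $X$ is increasing. If it is bounded, its increments $x_k$ tend to zero. If it is unbounded, then $\sigma'(X)\to0$, and again $x_k\to0$.

In late rounds, therefore, $x\le\varepsilon\gamma\le\gamma/2$. Equations (C.2) and (C.3) give
$$
F(t)\le2\varepsilon\gamma-\psi(t-t_k),\qquad\psi(u)=\frac{\nu\gamma}{32}\big(1-e^{-u/6}\big).
$$
We have $|S-S_k|\le M$, $|(\log\sigma')'|\le1$, and $2\sigma'\le1/2$. The kernel in (B.2) thus lies between $2\sigma'(S_k)e^{-M-\bar L/2}$ and $2\sigma'(S_k)e^M$. It follows that
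$$
S_{k+1}-S_k\le2\sigma'(S_k)\left[2\varepsilon\gamma\bar Le^M-e^{-M-\bar L/2}\int_0^{L_0}\psi(u)\,du\right].
$$
The bracket is a negative constant for small $\varepsilon$. So $S_k$ is eventually decreasing and cannot have a finite limit.

*Step 3: the update without KL costs.* Deleting the costs replaces (B.1) by $\dot Z=2d\,\sigma'(Z)F$. The force is $\gamma$ at each answer and $3\varepsilon\gamma/4$ at the root, whatever the $f_i$. Both log-odds tend to infinity, so $J\to1$. ∎

### C.4 Proof of Corollary 4

Use (C.4) with $w=\gamma/2$ and $\Phi=1$, and let $L\ge L_*$ be large. All constants below depend only on $\beta$.

*Step 1: the rise.* Let $k\le\frac\beta2\log L$, and suppose $\sum_{j<k}\delta_j\le1$. Inequality (A.6) holds for every schedule. It shows that every response, and hence every token, has $\pi_k$-probability at least $ce^{-\gamma k}\ge cL^{-1/2}$. Then (A.3) gives $\delta_k\le Ce^{-c'\sqrt L}$.

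For large $L$, induction shows that the accumulated error stays below one throughout this range of $k$. At $k=\lfloor\frac\beta2\log L\rfloor$, (A.6) bounds the failure probability by $O(e^{-\gamma k})=O(L^{-1/2})$.

*Step 2: the fall.* The sequence $X_k\ge0$ increases, and $\sigma'$ decreases on $[0,\infty)$. Comparing solutions of $\dot x=2d\,\sigma'(X_k+x)(\gamma-x)$ shows that $x_k$ is nonincreasing. The rounds that are not $w$-incomplete therefore form an initial segment. If that segment contains the first $j$ rounds, Lemma B.1(i) gives $j\gamma/2\le\log(1+2\gamma jL)$. Its length is thus $k_1=O(\log L)$.

All later rounds are adverse, so $J(\pi_k)\to0$ by Lemma B.2. Take $K=\log L$, for which $V_0=\Lambda(K)/L\le1$. By (B.3),
$$
V_k\le1+2\gamma k_1-\frac{k-k_1}4\qquad(k\ge k_1).
$$
For $k\ge C\log L$ this is below $-K$, which forces $S_k<-K$. Hence $J(\pi_k)\le e^{-K}=1/L$. ∎

## Appendix D. A Fixed Behavior Policy

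### D.1 Proof of Proposition 5

Use backward induction. Suppose all costs at the strict descendants of $h$ tend to zero. Label the two tokens so that the force in (B.1) converges to
$$
F_\infty=\gamma\,[Q^q(h,a)-Q^q(h,b)]\ge0.
$$
The costs at $h$ are bounded in absolute value by $|Z-Z_k|$. If $F_\infty=0$, they tend to zero by (B.2).

If $F_\infty>0$, then $F\in[F_\infty/2,2\gamma]$ in late rounds. Put $b_k=L_k\sigma'(Z_k)$. Within such a round, $\sigma'(Z)$ is within a constant factor of $\sigma'(Z_k)$. So (B.2) gives constants $c,C>0$ with
$$
Z_{k+1}-Z_k\ge\frac{F_\infty}2\big(1-e^{-cb_k}\big),\qquad0\le Z(t)-Z_k\le Cb_k.
\tag{D.1}
$$
Since $L_k\ge L_0$, the first inequality rules out a finite limit for $Z_k$. Thus $Z_k\to\infty$ and $\pi_k(b\mid h)\to0$.

Now $\sigma'(Z_k)\sim e^{-Z_k}$ and $L_{k+1}/L_k\to1$, so
$$
\log b_{k+1}-\log b_k=-(Z_{k+1}-Z_k)+o(1).
$$
Fix $\eta>0$. In late rounds, $\log b_k$ falls by a fixed amount whenever $b_k\ge\eta$, and it never rises by more than $o(1)$. Hence $\limsup_kb_k\le\eta$. So $b_k\to0$, and the second inequality in (D.1) completes the induction. ∎

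### D.2 Proof of Theorem 1

Theorem 2 shows that (a) implies (b) and (c), since the fixed policy $\pi_0$ is covering.

Suppose (a) fails, so that $0\le\alpha<\gamma$. Choose $\rho$ with $e^\alpha<\rho<e^\gamma$. Theorem 3(i) applies if $\sup_kL_k>L_*$, and Theorem 3(iii) applies otherwise. Hence (b) fails.

For (c), take $\mathcal M(0,1/2)$, give quitting a reward $r\in(0,1)$, and use the behavior $\pi_0$. Since $\ell(\text{right})\ge0$, the force toward *try* satisfies
$$
F=\frac{\gamma+x}2-\ell(\text{right})-r\gamma\le g-\frac{\gamma-x}2,\qquad g=(1-r)\gamma,
$$
and $|F|\le\gamma$.

Let $w=(\gamma-\alpha)/2$ and $\theta=1-\alpha/(\gamma-w)>0$. Choose $r$ so close to one that $g<\theta w/32$. Every $w$-incomplete round is then adverse with $\Phi=w/4$ and $t_*=0$, and $\theta\Phi>8g$. Lemmas B.1(i) and B.2 give $\liminf_kS_k=-\infty$. Since $J(\pi_k)\le r+\sigma(S_k)$,
$$
\liminf_kJ(\pi_k)\le r<1=J^*.
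$$
Thus (c) fails as well. ∎
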